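\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{hyp}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vr}{\varrho}
\newcommand{\vp}{\varphi}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Wardrop equilibria in curved networks: sharp Sobolev regularity, fractional estimates and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equilibrium flow in a dense congested network is governed by a degenerate anisotropic elliptic PDE. Hatchi proved that this flow has Sobolev regularity when the directions of the network are constant, and asked whether this remains true for $C^1$ directions. We show that it does not: with smooth sources and sinks, the flow may fail to be $BV$ for directions that are $C^{1,\alpha}$ for every $\alpha<1$. We then show that Sobolev regularity does hold once the \emph{divergence} of each direction field has one derivative. Our exponents improve the known ones even for constant directions. Finally, directions of class $C^\beta$, $0<\beta\le 2$, always give $\beta/2$ derivatives, and this order is optimal for each $\beta<2$.
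\end{abstract}

\section{Introduction}

When travel times grow with traffic, the natural steady states of a road network are those described by Wardrop \cite{W}: nobody can arrive earlier by changing route. In a very dense network they are approximated by the solutions of a continuous variational problem, which remembers the directions of the roads. This was proved in \cite{BaC} for the square grid and in \cite{H0} for general networks. We are interested in the smoothness of the traffic flow in this limit.

\subsection{Presentation of the continuous model}

Throughout, $\Omega\subset\RR^d$ is open, $d\ge2$, $p\ge 2$ and $q=p/(p-1)$.

\textbf{Network and congestion:} In the model of Hatchi \cite{H}, the network is described by unit vector fields $v_1,\dots,v_N$ and positive volume coefficients $c_1,\dots,c_N$, all of class $C^1$. Under a traffic intensity $\vr_k\geq 0$, the travel time per unit length along $v_k$ is $a_k(x)\vr_k^{q-1}+\delta_k$, with $a_k,\delta_k>0$. Given sources $f_-$ and sinks $f_+$, put $f=f_+-f_-$. The long-term equilibrium flow $\sigma=\sum_k\vr_kv_k$ is given by the unique solution of
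\begin{equation}\label{beck}
\min\Big\{\int_\Omega\sum_{k=1}^N c_k\Big(\frac{a_k}{q}\vr_k^q+\delta_k\vr_k\Big):\ \vr_k\ge0,\ -\dv\sigma=f,\ \sigma\cdot\nu_\Omega=0\Big\}.
\end{equation}

\textbf{The equation:} Set $b_k=(a_kc_k)^{1-p}$ and $\kappa_k=\delta_kc_k$. By convex duality (see \cite[Section 3]{H}), if $u$ solves
\begin{equation}\label{pde}
-\sum_{k=1}^N\dv\Big(b_k(x)\big(v_k(x)\cdot\nabla u-\kappa_k(x)\big)_+^{p-1}v_k(x)\Big)=f
\end{equation}
with zero flux at the boundary, then the solution of \eqref{beck} is given by
\begin{equation}\label{defs}
H_k:=(v_k\cdot\nabla u-\kappa_k)_+^{p/2},\qquad \vr_k:=b_kH_k^{2/q},\qquad \sigma:=\sum_{k=1}^N\vr_kv_k .
\end{equation}
For $f\in L^1_\loc(\Omega)$, a local weak solution of \eqref{pde} is a function $u\in W^{1,p}_\loc(\Omega)$ such that $-\dv\sigma=f$ in distributions, with the notation \eqref{defs}.

\subsection{Assumptions, earlier work and results}

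It will be convenient not to normalize the $v_k$'s. The following is in force in the whole paper.

\begin{hyp}\label{hy}
The coefficients $v_k,b_k,\kappa_k$ are continuous, and there is $\Lambda\ge1$ such that in $\Omega$
\[
\Lambda^{-1}\le b_k\le\Lambda,\qquad |v_k|,|\kappa_k|\le\Lambda,\qquad \max_k v_k\cdot z\ge\Lambda^{-1}|z|\quad\text{for all }z\in\RR^d.
\]
\end{hyp}

The last inequality holds in the model of \cite{H}, where each unit vector is a combination of the $v_k$'s with bounded nonnegative coefficients.

Sobolev regularity of the flow was first proved in the isotropic model by Brasco, Carlier and Santambrogio \cite{BCS}, who used it to construct trajectories by the DiPerna--Lions theory. Brasco and Carlier \cite{BC} treated the cartesian grid. Hatchi \cite[Theorem 4.1 and Corollary 4.1]{H} extended their result to arbitrary \emph{constant} $v_k$ and $c_k$. He proved that $f\in W^{1,q}_\loc$ implies $H_k\in W^{1,2}_\loc$ and $\sigma\in W^{1,r}_\loc$, where $r=2$ if $p=2$, $r<2$ is arbitrary if $p>2=d$, and
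\begin{equation}\label{rH}
\frac1r=\frac1q-\frac1d+\frac2{dp}\qquad\text{if }p>2,\ d>2.
\end{equation}
He left the case $v_k,c_k\in C^1$ as an open problem.

The later results we know of keep the coordinate directions fixed. Higher differentiability was obtained for unequal exponents in \cite{BLPV}, and for Sobolev weights $b_k$ with $\kappa_k=0$ in \cite{R,GR}. Lipschitz bounds are proved in \cite{BBJ,BBLV,LOS}, and $C^{1,\alpha}$ bounds, for $\kappa_k=0$ and $f=0$, in \cite{GLWZ}.

Variable directions raise a difficulty that variable weights do not. Differentiating \eqref{pde} produces the term $\dv(\vr_k\partial_jv_k)$. The vector $\partial_jv_k$ points across the road, and the equation may have no ellipticity in that direction. We prove the following.

\begin{enumerate}
\item The answer to Hatchi's question is negative. For any concave modulus of continuity of $\nabla v_k$ weaker than Lipschitz, the solution of \eqref{beck} may fail to be in $BV_\loc$, although $f_\pm$ are smooth and $a_k=c_k=\delta_k=1$ (Theorem \ref{thC}).
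\item The answer becomes positive if $\dv v_k$ has one derivative (Theorem \ref{thS} and Corollary \ref{cor}). Moreover, \eqref{rH} improves to $1/r=\max\{1/2,\,1/q-1/d\}$. In particular $r=2$ in the plane.
\item For coefficients in $C^{0,\alpha}\cap W^{1,2}$ and $f\in L^s$ with $s>d$, it suffices that $f$ and $\dv v_k$ be $BV$ in order to have $\sigma\in W^{1,2}_\loc$ (Theorem \ref{thBV}). The exponent $2$ is optimal there.
\item With no condition on the divergence, $v_k\in C^\beta$ gives $\beta/2$ derivatives (Theorem \ref{thF}), and in general no more. For $C^1$ networks, the exact answer is thus half a derivative.
\end{enumerate}

Section 2 contains the approximation scheme and the basic estimate. The Sobolev regularity theorem is proved in Section 3, and its $BV$ endpoint in Section 4. Section 5 deals with fractional regularity. The counterexamples are built in Section 6.

\section{Approximation and a weighted second order estimate}

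Let $u$ be a local weak solution of \eqref{pde} and let $B\Subset\Omega$ be a ball of radius at most $1$. In this section, $c$ and $C$ are positive constants depending only on $d,N,p,\Lambda$, unless otherwise stated. We write $\jb z=(1+|z|^2)^{1/2}$.

Let $v_k^\ep,b_k^\ep,\kappa_k^\ep,f^\ep,\sigma^\ep$ be standard mollifications. For small $\ep$, Assumption \ref{hy} holds for them on $\overline B$ with $2\Lambda$ in place of $\Lambda$. Put $g(t)=t_+^p/p$ and $g_\ep(t)=\int g(t+\ep s)j(s)\,ds$, where $j\in C_c^\infty(0,1)$ is a probability density. Since $g''$ is nondecreasing and $(p-1)g'(t)=tg''(t)$, we have
\begin{equation}\label{g}
g''(t)\le g_\ep''(t)\le C(1+|t|)^{p-2},\qquad 0\le g_\ep'(t)\le(1+|t|)\,g_\ep''(t).
\end{equation}
Define
\[
F_\ep(x,z)=\sum_kb_k^\ep(x)\,g_\ep\big(v_k^\ep(x)\cdot z-\kappa_k^\ep(x)\big)+\ep\jb z^p .
\]
Writing $DF_\ep$ and $D^2F_\ep$ for derivatives in $z$, we have
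\begin{equation}\label{growth}
c|z|^p-C\le F_\ep\le C\jb z^p,\qquad \ep\jb z^{p-2}I\le D^2F_\ep\le C\jb z^{p-2}I .
\end{equation}
By \eqref{g} and the Cauchy--Schwarz inequality, $(g_\ep'(t)-g_\ep'(t'))(t-t')\ge(\int_{t'}^t\sqrt{g''})^2$. Therefore
\begin{equation}\label{mono}
\big(DF_\ep(x,z)-DF_\ep(x,z')\big)\cdot(z-z')\ge c\sum_k\big|(v_k^\ep\cdot z-\kappa_k^\ep)_+^{p/2}-(v_k^\ep\cdot z'-\kappa_k^\ep)_+^{p/2}\big|^2 .
\end{equation}

Let $u^\ep$ minimize $\int_B (F_\ep(x,\nabla w)-f^\ep w)$ over $w\in u+W_0^{1,p}(B)$. The integrand is smooth, and satisfies \eqref{growth} and $|\nabla_xDF_\ep|\le C_\ep\jb z^{p-1}$. Under these natural growth conditions, $W^{1,p}$ solutions of the Euler--Lagrange equation with smooth right-hand side are smooth in the interior (see \cite[Chapter 4]{LU} or \cite{G}). Thus $u^\ep\in C^\infty(B)$. We set $H_k^\ep=(v_k^\ep\cdot\nabla u^\ep-\kappa_k^\ep)_+^{p/2}$.

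\begin{lemme}\label{conv}
The family $u^\ep$ is bounded in $W^{1,p}(B)$, and $H_k^\ep\to H_k$ in $L^2(B)$ as $\ep\to0$.
\end{lemme}

\begin{proof}
We have $\int_Bf^\ep\vp=\int_B\sigma^\ep\cdot\nabla\vp$ for $\vp\in W^{1,p}_0(B)$, and $\sigma^\ep\to\sigma$ in $L^q(B)$. The bound follows from \eqref{growth} by comparing the energies of $u^\ep$ and $u$. Testing the Euler--Lagrange equation with $u^\ep-u$ gives
\[
\int_B\big(DF_\ep(x,\nabla u^\ep)-DF_\ep(x,\nabla u)\big)\cdot\nabla(u^\ep-u)=\int_B\big(\sigma^\ep-DF_\ep(x,\nabla u)\big)\cdot\nabla(u^\ep-u).
\]
The right-hand side tends to $0$, because $DF_\ep(x,\nabla u)\to\sigma$ in $L^q(B)$ by dominated convergence. We conclude by \eqref{mono}, since $(v_k^\ep\cdot\nabla u-\kappa_k^\ep)_+^{p/2}\to H_k$ in $L^2(B)$.
\end{proof}

Let us introduce
\[
S=1+\sum_kH_k^\ep,\qquad \Gamma=\sum_k\big(|\nabla v_k^\ep|+|\nabla b_k^\ep|+|\nabla\kappa_k^\ep|\big),\qquad K=\Gamma^2+\sum_k|\nabla\dv v_k^\ep| .
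\]
The test function in the next proof is classical for the $p$-Laplacian. What matters is that $\dv(\vr_k\partial_jv_k)$ is expanded and treated as a source, instead of being integrated against the gradient of the test function.

\begin{lemme}\label{key}
Let $\theta>1/q$. For every nonnegative $\eta\in C_c^\infty(B)$,
\[
\int\eta^2S^{2\theta-2}\sum_k|\nabla H_k^\ep|^2\le C\int S^{2\theta}\big(|\nabla\eta|^2+\eta^2K\big)+C\int\eta^2S^{2\theta-2/q}|\nabla f^\ep|,
\]
where $C$ also depends on $\theta$.
\end{lemme}

\begin{proof}
We drop the superscript $\ep$ and write $u_j=\partial_ju$, $W=\jb{\nabla u}$ and $t_k=v_k\cdot\nabla u-\kappa_k$. Assumption \ref{hy} gives $cW^{p/2}\le S\le CW^{p/2}$. Set
\[
r_k=b_kg_\ep'(t_k),\quad \lambda_k=b_kg_\ep''(t_k),\quad A=D^2F_\ep(x,\nabla u),\quad Q=\sum_jA\nabla u_j\cdot\nabla u_j .
\]
Since $A\ge\sum_k\lambda_kv_k\otimes v_k$ and $\lambda_k\le CW^{p-2}$, we have
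\begin{equation}\label{Q}
\lambda_k|D^2u\,v_k|^2\le Q,\qquad \lambda_k|D^2u\,v_k|\le CW^{p/2-1}Q^{1/2}.
\end{equation}
Moreover $|\nabla t_k-D^2u\,v_k|\le C\Gamma W$. Together with \eqref{g}, this gives
\begin{equation}\label{HQ}
|\nabla H_k|^2\le C\lambda_k|\nabla t_k|^2\le C(Q+\Gamma^2W^p)
\end{equation}
and
\[
\partial_jr_k=\lambda_k\,v_k\cdot\nabla u_j+e_{kj},\qquad |e_{kj}|\le C\Gamma\lambda_kW .
\]
In particular, the \emph{full} gradient of $r_k$ is controlled:
\[
|\nabla r_k|\le CW^{p/2-1}Q^{1/2}+C\Gamma W^{p-1}.
\]
Differentiating the Euler--Lagrange equation with respect to $x_j$, we get
\begin{equation}\label{diff}
-\dv\Big(A\nabla u_j+\sum_ke_{kj}v_k\Big)=R_j:=\partial_jf+\sum_k\big(\nabla r_k\cdot\partial_jv_k+r_k\,\partial_j\dv v_k\big),
\end{equation}
where
\[
|R_j|\le|\nabla f|+C\Gamma W^{p/2-1}Q^{1/2}+CKW^{p-1}.
\]

Let $\gamma=p(\theta-1)>-1$. We test \eqref{diff} with $\eta^2W^\gamma u_j$ and sum over $j$. The identity $W\nabla W=\sum_ju_j\nabla u_j$ implies $0\le A\nabla W\cdot\nabla W\le Q$. So the main term satisfies
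\[
\sum_jA\nabla u_j\cdot\nabla(W^\gamma u_j)=W^\gamma(Q+\gamma A\nabla W\cdot\nabla W)\ge\min\{1,1+\gamma\}\,W^\gamma Q .
\]
The term in which $A\nabla u_j$ meets $\nabla\eta$ is bounded by $C\eta|\nabla\eta|W^{\gamma+p/2}Q^{1/2}$. Next, $|v_k\cdot\nabla(W^\gamma u_j)|\le CW^\gamma|D^2u\,v_k|$, so \eqref{Q} yields
\[
|e_{kj}\,v_k\cdot\nabla(\eta^2W^\gamma u_j)|\le C\eta^2\Gamma W^{\gamma+p/2}Q^{1/2}+C\eta|\nabla\eta|\Gamma W^{\gamma+p}.
\]
Finally, the right-hand side contributes at most $\eta^2W^{\gamma+1}\sum_j|R_j|$. By Young's inequality,
\[
\int\eta^2W^\gamma Q\le C\int W^{p+\gamma}\big(|\nabla\eta|^2+\eta^2K\big)+C\int\eta^2W^{1+\gamma}|\nabla f| .
\]
The lemma follows from \eqref{HQ} and the comparability of $S$ and $W^{p/2}$.
\end{proof}

\section{Sobolev regularity when the directions vary}

\begin{theo}\label{thS}
Let $s>1$, $s\ge d/2$ and $m>1$. Assume that
\[
v_k,\,b_k,\,\kappa_k\in W^{1,2s}_\loc(\Omega),\qquad \dv v_k\in W^{1,s}_\loc(\Omega),\qquad f\in W^{1,m}_\loc(\Omega).
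\]
Then every local weak solution of \eqref{pde} satisfies
\[
\vr_k,\ \sigma\in W^{1,r}_\loc(\Omega),\qquad \frac1r=\max\Big\{\frac12,\ \frac1m-\frac1d\Big\}.
\]
If moreover $m\ge dp/(dp-d+2)$, in particular if $m\ge q$, then $H_k\in W^{1,2}_\loc(\Omega)$.
\end{theo}

\begin{proof}
\textbf{Step 1: choice of the exponents.} If $d\ge3$, let $n=d$. If $d=2$, take a real number $n>2$ so close to $2$ that $n\le2s$ and $2n/(n+2)\le m$. In both cases we replace $m$ by $\min\{m,2n/(n+2)\}$. This does not change the conclusions to be proved, and now $1/r=1/m-1/n$. Set
\[
\chi=\frac{2n}{n-2},\qquad \nu=\chi\Big(\frac1m-\frac2n\Big)\in[1,2),\qquad \theta=\frac2{q\nu}>\frac1q .
\]
These numbers satisfy
\begin{equation}\label{expo}
\frac1m+\frac{2-\nu}\chi=1,\qquad \frac12+\frac{\nu-1}\chi=\frac1n+\frac\nu\chi=\frac1r .
\end{equation}

\textbf{Step 2: a uniform bound.} Let $B$ be a small ball centered at an arbitrary point of $\Omega$. Take $\zeta\in C_c^\infty(B)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\frac12B$. Let $\eta=\zeta^\ell$, with an integer $\ell\ge\max\{2,n\theta/2\}$. Put $\psi=S^\theta$ and
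\[
J=\|\eta\psi\|_{L^\chi}^2+\int\eta^2S^{2\theta-2}\sum_k|\nabla H_k^\ep|^2<\infty .
\]
Notice that $\eta^2S^{2\theta-2/q}\le(\eta\psi)^{2-\nu}$. The Sobolev inequality, Lemma \ref{key} and H\"older's inequality give
\[
J\le C_*\Big(\int\psi^2|\nabla\eta|^2+\|K\|_{L^{n/2}(B)}\,J+\|\nabla f^\ep\|_{L^m(B)}\,J^{1-\nu/2}\Big),
\]
with $C_*$ independent of $B$ and $\ep$. As $\ep\to0$, $K$ converges in $L^{n/2}_\loc(\Omega)$. We can therefore fix $B$ so small that $C_*\|K\|_{L^{n/2}(B)}\le1/2$ for all small $\ep$. From now on constants may depend on $B$, $\zeta$ and $u$, but not on $\ep$. Since $\psi^{n/\ell}\le S^2$, Lemma \ref{conv} gives
\[
\int\psi^2|\nabla\eta|^2\le C\int(\eta\psi)^{2-2/\ell}\psi^{2/\ell}\le CJ^{1-1/\ell}\Big(\int_BS^2\Big)^{2/n}\le CJ^{1-1/\ell}.
\]
Hence $J\le C(J^{1-1/\ell}+J^{1-\nu/2})$, so $J$ is bounded independently of $\ep$.

\textbf{Step 3: conclusion.} The functions $\vr_k^\ep=b_k^\ep(H_k^\ep)^{2/q}$ converge to $\vr_k$ in $L^q(B)$. They satisfy
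\[
|\nabla\vr_k^\ep|+|\nabla(\vr_k^\ep v_k^\ep)|\le C\psi^{\nu-1}\,S^{\theta-1}|\nabla H_k^\ep|+C\Gamma\psi^\nu .
\]
By Step 2 and \eqref{expo}, the right-hand side is bounded in $L^r(\frac12B)$. Since $r>1$, the first claim follows.

Finally, $\theta\ge1$ holds always if $d=2$, since then $\nu=1$. If $d\ge3$, it holds exactly when $m\ge dp/(dp-d+2)$. In these cases $J$ controls $\|\nabla H_k^\ep\|_{L^2(\frac12B)}$, which proves the second claim.
\end{proof}

For $m=q$ and $p>2$, the exponent $r$ is strictly larger than the one in \cite{H}. When $r=dm/(d-m)$, it cannot be increased. Indeed, $\sigma\in W^{1,r'}_\loc$ forces $f\in L^{r'}_\loc$, and $W^{1,m}$ does not embed in $L^{r'}$ for $r'>r$. (Solutions exist on a ball for every $f\in W^{1,m}$ when, for instance, $m\geq q$ or $p>d$.)

The equation is unchanged if $(v_k,\kappa_k,b_k)$ is replaced by $(\mu_kv_k,\mu_k\kappa_k,\mu_k^{-p}b_k)$, with $\mu_k>0$. This leaves $\sigma$ fixed and multiplies $H_k$ by $\mu_k^{p/2}$. Applying Theorem \ref{thS} locally to the new coefficients, we obtain the following result for the traffic model.

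\begin{coro}\label{cor}
Let $v_k,c_k,a_k$ be $C^1$ and let $f\in W^{1,q}_\loc(\Omega)$. Suppose that for each $k$ there is a positive locally Lipschitz function $\mu_k$ such that $\dv(\mu_kv_k)$ is locally Lipschitz. Then the solution of \eqref{beck} satisfies $H_k\in W^{1,2}_\loc(\Omega)$ and $\sigma\in W^{1,r}_\loc(\Omega)$, with $1/r=\max\{1/2,\,1/q-1/d\}$.
\end{coro}

This covers all $C^{1,1}$ directions. It also covers the $C^1$ networks with $\dv(\mu_kv_k)=0$. If $\mu_k$ is read as the density of roads of the $k$-th family, this identity says that no road begins or ends in $\Omega$.

\section{The endpoint case of $BV$ divergences}

When $\nabla u^\ep$ is bounded, Lemma \ref{key} only needs $L^1$ bounds on $K$ and $\nabla f^\ep$. We therefore need a gradient bound that uses no derivative of the coefficients. The bounds of \cite{BBJ,BBLV,LOS} concern the cartesian case with constant coefficients, so we include a proof. It combines level set estimates with freezing of the coefficients, a strategy used for other functionals in \cite{DM}. A quadratic perturbation of a polyhedral function of the gradient, similar to the function $Z$ below, also appears in \cite{GLWZ}.

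Fix $x_0\in B$ and set
\[
F_0=F_\ep(x_0,\cdot),\qquad E(z)=\max_k\big(v_k^\ep(x_0)\cdot z-\kappa_k^\ep(x_0)\big)_+^{p/2}.
\]
Then $1+E(z)$ is comparable to $\jb z^{p/2}$.

\begin{lemme}\label{frozen}
There is $c_0=c_0(d,N,p,\Lambda)>0$ with the following property. Let $w\in W^{1,p}(B_R)$ solve $\dv DF_0(\nabla w)=0$. Let $L\ge1$ and $0<\vartheta\le1$. If
\[
\frac1{|B_R|}\int_{B_R}(E(\nabla w)-L)_+^2\le c_0\,\vartheta^{4d}L^2,
\]
then $E(\nabla w)\le(1+\vartheta)L$ in $B_{R/2}$.
\end{lemme}

\begin{proof}
By scaling, we may take $R=1$. As in Section 2, $w$ is smooth. Put $V=E(\nabla w)$, $A=D^2F_0(\nabla w)$ and $Q=\sum_jA\nabla w_j\cdot\nabla w_j$, where $w_j=\partial_jw$. As in \eqref{HQ}, $|\nabla V|^2\le CQ$.

\textbf{Step 1: an estimate on level sets.} We claim that for $1\le a<a'\le2a$ and every cutoff $\eta$,
\begin{equation}\label{level}
\int\eta^2|\nabla(V-a')_+|^2\le C\Big(\frac a{a'-a}\Big)^2\int_{\{V>a\}}V^2|\nabla\eta|^2 .
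\end{equation}
By Assumption \ref{hy}, $|\nabla w|^2\le C_0\max\{1,V^{4/p}\}$. Set $l=a^{4/p}$, $l'=(a')^{4/p}$ and
\[
\lambda=\frac{l'-l}{2C_0l},\qquad Z=V^{4/p}+\lambda|\nabla w|^2 .
\]
Then $c(a'-a)/a\le\lambda\le C$. Moreover $Z\le(l+l')/2$ on $\{V\le a\}$, while $Z\ge l'$ on $\{V\ge a'\}$.

Each $w_j$ solves $\dv(A\nabla w_j)=0$. Thus $\dv(A\nabla[\Phi(\nabla w)])\ge0$ for every smooth convex $\Phi$. By mollification, this holds weakly for the convex function $\Phi=E^{4/p}$. Since $\dv(A\nabla|\nabla w|^2)=2Q$, we get
\[
\dv(A\nabla Z)\ge2\lambda Q
\]
in the weak sense. Almost everywhere, $\nabla Z$ is a linear combination of the $\nabla w_j$ with coefficients bounded by $C\jb{\nabla w}$. Hence
\[
|A\nabla Z\cdot\nabla\eta|\le C(1+V)\,Q^{1/2}|\nabla\eta|.
\]
Let $\Psi$ be smooth and nondecreasing, equal to $0$ below $(l+l')/2$ and to $1$ above $l'$. We test with $\eta^2\Psi(Z)$ and discard the term with $\Psi'$, which has the favorable sign:
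\[
\lambda\int\eta^2\Psi(Z)Q\le C\int\eta\,\Psi(Z)(1+V)\,Q^{1/2}|\nabla\eta| .
\]
Since $\mathbf 1_{\{V\ge a'\}}\le\Psi(Z)\le\mathbf 1_{\{V>a\}}$, the Cauchy--Schwarz inequality gives \eqref{level}.

\textbf{Step 2: De Giorgi's iteration.} For $i\geq0$, let
\[
l_i=(1+\vartheta-2^{-i}\vartheta)L,\qquad R_i=\tfrac12+2^{-i-1},\qquad Y_i=L^{-2}\int_{B_{R_i}}(V-l_i)_+^2 .
\]
Take $a=(l_i+l_{i+1})/2$, $a'=l_{i+1}$ and $T=2^i/\vartheta$. On $\{V>a\}$ we have $L\le V\le8T(V-l_i)$, so
\[
|B_{R_i}\cap\{V>a\}|\le L^{-2}\int_{B_{R_i}\cap\{V>a\}}V^2\le CT^2Y_i .
\]
Let $\eta$ be a cutoff between $B_{R_{i+1}}$ and $B_{R_i}$, with $|\nabla\eta|\le C2^i$, and let $\vp=\eta(V-a')_+$. By \eqref{level}, $\int|\nabla\vp|^2\le CT^6L^2Y_i$. The Sobolev inequality in the form $\int\vp^2\le C|\{\vp\ne0\}|^{2/d}\int|\nabla\vp|^2$ then gives
\[
Y_{i+1}\le C\vartheta^{-8}\,2^{8i}\,Y_i^{1+2/d}.
\]
If $c_0$ is small, induction yields $Y_i\le c_0|B_1|\vartheta^{4d}2^{-4di}$. So $Y_i\to0$, which is the claim.
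\end{proof}

\begin{lemme}\label{lip}
Assume that $v_k,b_k,\kappa_k\in C^{0,\alpha}_\loc(\Omega)$ for some $\alpha>0$, and that $f\in L^s_\loc(\Omega)$ for some $s>d$. Then $\nabla u^\ep$ is bounded on $\frac12B$, uniformly in $\ep$.
\end{lemme}

\begin{proof}
We may suppose $\alpha\le1-d/s$. Constants are now independent of $\ep$ and of $x_0\in\frac12B$. For a small $R$, let $B_j$ be the ball with center $x_0$ and radius $R_j=2^{-j}R$. Let $\|\cdot\|_j$ be the $L^2$ norm for the normalized measure on $B_j$. Set $U=E(\nabla u^\ep)$.

Let $w^j$ minimize $\int_{B_j}F_0(\nabla w)$ in $u^\ep+W_0^{1,p}(B_j)$, and put $\vp=u^\ep-w^j$. By minimality and \eqref{growth}, $\int_{B_j}|\nabla\vp|^p\le C\int_{B_j}\jb{\nabla u^\ep}^p$. The two equations give
\begin{align*}
\int_{B_j}\big(DF_0(\nabla u^\ep)&-DF_0(\nabla w^j)\big)\cdot\nabla\vp\\
&=\int_{B_j}\Big[\big(DF_0(\nabla u^\ep)-DF_\ep(x,\nabla u^\ep)\big)\cdot\nabla\vp+f^\ep\vp\Big]\\
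&\le C\big(R_j^\alpha+R_j^{1-d/s}\big)\int_{B_j}\jb{\nabla u^\ep}^p .
\end{align*}
Here we used $|DF_0(z)-DF_\ep(x,z)|\le CR_j^\alpha\jb z^{p-1}$. For the term $f^\ep\vp$ we used the H\"older and Poincar\'e inequalities, together with $s>q$ and $\jb{\nabla u^\ep}\ge1$. By \eqref{mono}, there is a constant $C_1$, independent of $R$ and $j$, such that
\begin{equation}\label{comp}
\|U-E(\nabla w^j)\|_j\le C_1R_j^{\alpha/2}\|1+U\|_j .
\end{equation}

Set $e_j=3\cdot2^{(d+1)/2}C_1R_j^{\alpha/2}$, and define $\vartheta_j$ by $c_0\vartheta_j^{4d}=4e_j^2$. Fix $R$ so small that $B_0\subset B$, $e_0\le1$ and $\vartheta_0\le1$. Let
\[
L_0=1+\|U\|_0/e_0,\qquad L_{j+1}=(1+\vartheta_j)L_j .
\]
We prove by induction that
\begin{equation}\label{ind}
\|(U-L_j)_+\|_j\le e_jL_j .
\end{equation}
This is clear for $j=0$. If it holds for $j$, then $\|1+U\|_j\le3L_j$, and \eqref{comp} gives
\[
\|U-E(\nabla w^j)\|_j\le2^{-d/2}e_{j+1}L_j .
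\]
In particular $\|(E(\nabla w^j)-L_j)_+\|_j\le2e_jL_j$. By Lemma \ref{frozen}, $E(\nabla w^j)\le L_{j+1}$ on $B_{j+1}$. Hence
\[
\|(U-L_{j+1})_+\|_{j+1}\le2^{d/2}\|U-E(\nabla w^j)\|_j\le e_{j+1}L_{j+1},
\]
and \eqref{ind} is proved.

The $\vartheta_j$ decay geometrically, so $L_j\le CL_0$. Letting $j\to\infty$ in \eqref{ind}, we get $U(x_0)\le CL_0$. Finally, $L_0$ is uniformly bounded by Lemma \ref{conv}.
\end{proof}

\begin{theo}\label{thBV}
Let $\alpha>0$ and $s>d$. Assume that, locally in $\Omega$,
\[
v_k,\,b_k,\,\kappa_k\in C^{0,\alpha}\cap W^{1,2},\qquad \dv v_k\in BV,\qquad f\in BV\cap L^s .
\]
Then for every local weak solution of \eqref{pde}, the functions $H_k$, $\vr_k$ and $\sigma$ belong to $W^{1,2}_\loc(\Omega)\cap L^\infty_\loc(\Omega)$.
\end{theo}

\begin{proof}
The functions $K$ and $|\nabla f^\ep|$ are bounded in $L^1(B)$. By Lemma \ref{lip}, $S$ is bounded in $L^\infty(\frac12B)$. Lemma \ref{key} with $\theta=1$ then bounds $H_k^\ep$ in $W^{1,2}\cap L^\infty(\frac14B)$, and we pass to the limit by Lemma \ref{conv}. The claims on $\vr_k$ and $\sigma$ follow from \eqref{defs}, because $2/q\ge1$ and $W^{1,2}\cap L^\infty$ is an algebra.
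\end{proof}

\section{Fractional regularity for rougher directions}

We write $\tau_hw=w(\cdot+h)$ and $\Delta_hw=\tau_hw-w$. The symbol $C^\beta$ stands for $C^{0,\beta}$ if $0<\beta\le1$, and for $C^{1,\beta-1}$ if $1<\beta\le2$. We use Nirenberg's translation method, as in \cite{BC,H}, with an additional discrete integration by parts.

\begin{theo}\label{thF}
Let $0<\beta\le2$. Assume that $v_k\in C^\beta_\loc(\Omega)$ and $b_k,\kappa_k\in C^{\beta/2}_\loc(\Omega)$. Let $f\in L^q_\loc(\Omega)$ satisfy $\|\Delta_hf\|_{L^q(\omega)}=O(|h|^{\beta-1})$ for all $\omega\Subset\Omega$; this is automatic if $\beta\le1$. Then for every local weak solution of \eqref{pde} and every $\omega\Subset\Omega$,
\[
\|\Delta_hH_k\|_{L^2(\omega)}+\|\Delta_h\sigma\|_{L^q(\omega)}=O(|h|^{\beta/2})\qquad\text{as }h\to0.
\]
\end{theo}

\begin{proof}
Let $\eta\in C_c^\infty(\Omega)$ be a cutoff equal to $1$ on $\omega$, and let $h$ be small. Put $e=|h|^{\beta/2}$ and $W=1+|\nabla u|+|\tau_h\nabla u|$. Constants do not depend on $h$. The equation gives
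\begin{equation}\label{nir}
\int\Delta_h\sigma\cdot\nabla(\eta^2\Delta_hu)=\int\eta^2\Delta_hf\,\Delta_hu\le Ce^2 .
\end{equation}

Fix $k$ and omit it from the notation. The increments of $v,b,\kappa$ are $O(e)$. Let $t=v\cdot\nabla u-\kappa$, $G=t_+^{p-1}$ and $G_*=\min\{G,\tau_hG\}$. At each point,
\[
\Delta_h\vr=b_*\Delta_hG+G_*\Delta_hb,
\]
where $b_*=\tau_hb$ if $\tau_hG\ge G$, and $b_*=b$ otherwise. We have the elementary inequalities
\begin{gather*}
\Delta_hG\,\Delta_ht\ge c|\Delta_hH|^2,\qquad |\Delta_hG|\le CW^{p/2-1}|\Delta_hH|,\\
G_*|\Delta_ht|\le CW^{p/2}|\Delta_hH|.
\end{gather*}
The first is proved like \eqref{mono}. The other two follow from the mean value theorem; note that $G_*=0$ unless $t$ and $\tau_ht$ are both positive. Consequently
\begin{gather}
\Delta_h\vr\,\Delta_ht\ge c|\Delta_hH|^2-Ce^2W^p,\label{f1}\\
|\Delta_h\vr|+|\Delta_h(\vr v)|\le CW^{p/2-1}\big(|\Delta_hH|+eW^{p/2}\big).\label{f2}
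\end{gather}
Expanding the products, one checks the identity
\begin{multline*}
\Delta_h(\vr v)\cdot\Delta_h\nabla u=\Delta_h\vr\,\Delta_ht+\Delta_h\vr\,\big(\Delta_h\kappa-\Delta_hv\cdot(\nabla u+\tau_h\nabla u)\big)\\
+\Delta_hv\cdot\Delta_h(\vr\nabla u).
\end{multline*}
By \eqref{f1} and \eqref{f2}, the first two terms add up to at least $c|\Delta_hH|^2-Ce^2W^p$. In the third, we move the difference onto $v$:
\[
\Big|\int\eta^2\Delta_hv\cdot\Delta_h(\vr\nabla u)\Big|=\Big|\int\vr\,\nabla u\cdot\Delta_{-h}(\eta^2\Delta_hv)\Big|\le Ce^2 .
\]
Indeed $\vr\nabla u\in L^1_\loc$, $|\Delta_{-h}\Delta_hv|\le C|h|^\beta$ and $|h||\Delta_hv|\le C|h|^\beta$.

H\"older's inequality gives $\int_{\operatorname{supp}\eta}W^{p-2}|\Delta_hu|^2\le C|h|^2\le Ce^2$. By \eqref{f2}, the term of \eqref{nir} containing $\nabla\eta$ is thus bounded by $Ce\,(\sum_k\|\eta\Delta_hH_k\|_{L^2}+e)$. Summing over $k$ and using Young's inequality, we obtain $\sum_k\|\eta\Delta_hH_k\|_{L^2}^2\le Ce^2$. The bound for $\sigma$ follows from \eqref{f2}, since $\frac1q=\frac12+\frac{p-2}{2p}$.
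\end{proof}

The last inequality in Assumption \ref{hy} was not used here. So the case $\beta=2$ contains \cite[Theorem 4.1]{H} for any family of constant directions.

\section{Counterexamples}

We work in $\Omega=(-2,2)\times(-\frac12,\frac12)$, with a curved cartesian grid:
\begin{equation}\label{grid}
(v_1,v_2,v_3,v_4)=(v,v^\perp,-v,-v^\perp),\qquad |v|=1,\qquad a_k=c_k=\delta_k=1.
\end{equation}
The examples extend to $d\ge3$ by taking the product with $(-\frac12,\frac12)^{d-2}$ and adding the directions $\pm e_3,\dots,\pm e_d$, which carry no traffic.

Fix $\phi\in C^\infty([-2,2])$ with $\phi(\pm2)=0$, equal to $1$ on $[-1,1]$ and monotone on each of the two remaining intervals. We take $f=-\phi'(x_1)$. Its positive and negative parts are smooth probability densities.

\begin{theo}\label{thC}
Let $p\ge2$, and let $\sigma$ denote the optimal flow of \eqref{beck} for the network \eqref{grid} and this $f$. Put $\omega=(-1,1)\times(-\frac13,\frac13)$.
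\begin{enumerate}
\item Let $\varpi$ be a concave modulus of continuity with $\varpi(t)/t\to\infty$ as $t\to0$. There is $v\in C^1(\overline\Omega)$ with $|\nabla v(x)-\nabla v(y)|\le C\varpi(|x-y|)$ such that $\sigma\notin BV_\loc(\Omega)$.
\item Let $0<\beta<2$. There is $v\in C^\beta(\overline\Omega)$, continuously differentiable if $\beta=1$, such that $\|\Delta_h\sigma\|_{L^1(\omega)}=O(|h|^\gamma)$ fails for every $\gamma>\beta/2$.
\item There is $v\in C^1(\overline\Omega)\cap W^{2,1}(\Omega)$ such that $\sigma\notin W^{1,r}_\loc(\Omega)$ for every $r>2$.
\end{enumerate}
In each case the same conclusion holds for $\vr_1$ and $H_1$.
\end{theo}

The idea is to make the horizontal roads undulate. Over a long wavelength, a slope of order $\mu^2$ compresses the traffic by a relative amount $\mu$. The resulting differences in travel time remain too small to make any transversal road worth taking.

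\subsection{Construction of the network}

\begin{lemme}\label{build}
There is $M=M(p)\geq1$ with the following property. Suppose that
\begin{equation}\label{par}
0<\ep_n\le\mu_n\le w_n/M\quad(n\ge1),\qquad \sum_nw_n\le\tfrac14 .
\end{equation}
Then there is a unit vector field $v=e_1+\sum_nv^n$ such that the $v^n$ are smooth, are supported in disjoint horizontal strips of widths $w_n$, and satisfy
\begin{equation}\label{vn}
|D^iv^n|\le C\mu_n^2\ep_n^{-i},\qquad i=0,1,2.
\end{equation}
Moreover, for $h_n=\pi\ep_ne_2$, for $1\le r<\infty$ and for each $X\in\{\sigma,\vr_1,H_1\}$,
\begin{equation}\label{low}
\|\Delta_{h_n}X\|_{L^r(\omega)}\ge c\,w_n^{1/r}\mu_n .
\end{equation}
The constants $c,C>0$ do not depend on $n$.
\end{lemme}

\begin{proof}
Except in \eqref{vn}, all constants are independent of $M$, which is taken large.

\textbf{Step 1: the roads.} Choose disjoint open intervals $I_n\subset(0,\frac14)$ with lengths $w_n$ and centers $z_n$. Let $\chi\in C_c^\infty(-1,1)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $(x_1,z)\in\overline\Omega$, put
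\[
\chi_n=\chi(x_1)\,\chi\Big(\frac{2(z-z_n)}{w_n}\Big),\quad \Phi_n=\frac{z+M\mu_nx_1}{\ep_n},\quad Y=z+\sum_n\mu_n\ep_n\chi_n\sin\Phi_n .
\]
The roads of the first family will be the graphs $x_2=Y(x_1,z)$, with $z$ fixed. For $z\in I_n$, we omit the index $n$ from $\mu,\ep,w,\Phi$. We have
\[
\partial_zY=1+\mu P,\qquad \partial_1Y=M\mu^2\tilde P,
\]
where
\[
P=\chi_n\cos\Phi+\ep\,\partial_z\chi_n\sin\Phi,\qquad \tilde P=\chi_n\cos\Phi+\frac{\ep}{M\mu}\,\partial_1\chi_n\sin\Phi .
\]
The operator $T=\partial_z-(M\mu)^{-1}\partial_1$ satisfies $T\Phi=0$. Since $\ep\le M\mu\le w\le1$, we find
\begin{equation}\label{P}
|D^iP|+|D^i\tilde P|\le C\ep^{-i}\quad(i\le2),\qquad |TP|+|T\tilde P|\le\frac C{M\mu}.
\end{equation}
It follows that
\begin{equation}\label{Y}
|\partial_zY-1|+|\partial_1Y|\le C\mu\le\frac CM,\qquad |T\partial_zY|+|T\partial_1Y|\le\frac CM .
\end{equation}
The series defining $Y$ converges in $C^1$. For large $M$, the map $\mathcal Y(x_1,z)=(x_1,Y(x_1,z))$ is thus a $C^1$ diffeomorphism of $\overline\Omega$, and it preserves each strip $(-2,2)\times I_n$. With $l=(1+(\partial_1Y)^2)^{1/2}$, define $v$ and $\vr$ by
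\[
v\circ\mathcal Y=\frac{(1,\partial_1Y)}l,\qquad \vr\circ\mathcal Y=\frac{\phi(x_1)\,l}{\partial_zY}.
\]
In the $n$-th strip, $|D\mathcal Y^{-1}|\le C$ and $|D^2\mathcal Y^{-1}|\le C/\ep$. So \eqref{vn} follows from \eqref{P} and the chain rule.

Since $Y=z$ wherever $\phi'\ne0$, every $\vp\in C^1(\overline\Omega)$ satisfies
\begin{equation}\label{cons}
\int_\Omega\vr\,v\cdot\nabla\vp\,dx=\int_\Omega\phi(x_1)\,\partial_1(\vp\circ\mathcal Y)\,dx_1dz=\int_\Omega f\vp\,dx .
\end{equation}

\textbf{Step 2: the flow $\vr v$ is optimal.} We define $u$ as the travel time along the roads:
\[
u\circ\mathcal Y=U,\qquad U(x_1,z)=\int_{-2}^{x_1}\Theta(t,z)\,dt,\qquad \Theta=l\,\big(1+(\vr\circ\mathcal Y)^{q-1}\big).
\]
For $|x_1|\ge1$, $\Theta$ does not depend on $z$. For $|x_1|\le1$, it is a fixed smooth function of $(\partial_1Y,\partial_zY)$, equal to $2$ at $(0,1)$. For such $x_1$ and for $z\in I_n$, \eqref{Y} gives $|\Theta-2|\le C\mu$ and $|T\Theta|\le C/M$. Hence
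\begin{equation}\label{Uz}
|\partial_zU(x_1,z)|=\Big|\int_{-1}^{x_1}T\Theta\,dt+\frac{\Theta(x_1,z)-2}{M\mu}\Big|\le\frac CM .
\end{equation}
This bound extends to all $x_1\in[-2,2]$, since $\partial_z\Theta=0$ for $|x_1|\geq1$. The function $U-\int_{-2}^{x_1}(1+\phi^{q-1})$ is a sum of uniformly Lipschitz functions, the $n$-th of which vanishes for $z$ outside a compact subset of $I_n$. So $U$ and $u$ are Lipschitz, and $|\partial_zU|\le C/M$ a.e.\ in $\Omega$.

By the chain rule, $v\cdot\nabla u=1+\vr^{q-1}$, $|\partial_2u|\le C/M$ and $|\partial_1u|\le C$. As $|v-e_1|\le C/M$, we get $|v^\perp\cdot\nabla u|\le C/M\le1$ for large $M$. The quantities \eqref{defs} associated with $u$ are therefore
\[
\vr_1=\vr,\qquad \vr_2=\vr_3=\vr_4=0,\qquad H_1=\vr^{q/2},\qquad \sigma=\vr v .
\]
By \eqref{cons}, $u$ solves \eqref{pde} with zero flux at the boundary. Thus $\sigma$ is the optimal flow.

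\textbf{Step 3: oscillations.} Let $|x_1|<\frac12$ and $|x_2-z_n|\le w/5$, and write $x=\mathcal Y(x_1,z)$. Then $|z-x_2|\le\mu\ep$. So $\chi_n=1$ near $(x_1,z)$, and $|\Phi(x_1,z)-\Phi(x)|\le\mu$. It follows that
\[
\vr(x)=1-\mu\cos\Phi(x)+O(\mu^2).
\]
Recall that $\mu\le1/M$ and $\ep\le w/M$. For $|x_1|<\frac12$ and $|x_2-z_n|\le w/10$, we obtain
\[
\Delta_{h_n}\vr(x)=2\mu\cos\Phi(x)+O(\mu^2).
\]
For large $M$, this gives $|\Delta_{h_n}\vr|\ge\mu/2$ on a subset of $\omega$ of measure at least $cw$. On that set, $|\Delta_{h_n}\sigma|\ge|\Delta_{h_n}\vr|$ because $|\sigma|=\vr$, and $|\Delta_{h_n}H_1|\ge c|\Delta_{h_n}\vr|$ because $\vr$ is close to $1$. This proves \eqref{low}.
\end{proof}

\subsection{Choice of the parameters}

\begin{proof}[Proof of Theorem \ref{thC}]
1. Take $w_n=2^{-n-2}$ and $\mu_n^2=\ep_n\varpi(\ep_n)$. As $\ep_n\to0$, we have $\mu_n\to0$ and $\mu_n/\ep_n\to\infty$. So we can choose $\ep_n$ such that \eqref{par} holds and $w_n\mu_n/\ep_n\ge n$. By \eqref{vn} and concavity,
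\[
|\nabla v^n(x)-\nabla v^n(y)|\le C\varpi(\ep_n)\min\{1,|x-y|/\ep_n\}\le C\varpi(|x-y|).
\]
The supports are disjoint and $\|v^n\|_{C^1}\to0$, so $v$ has the required regularity. By \eqref{low}, $\|\Delta_{h_n}X\|_{L^1(\omega)}\ge cn|h_n|$. This rules out $X\in BV_\loc(\Omega)$.

2. Take $w_n=2^{-n-2}$ and $\mu_n^2=w_n\ep_n^\beta$. Since $\beta<2$, we can choose $\ep_n\le w_n^n$ so small that \eqref{par} holds. By \eqref{vn} and interpolation, $\|v^n\|_{C^\beta}\le Cw_n$. So the series converges in $C^\beta$, and in $C^1$ if $\beta=1$. By \eqref{low},
\[
\|\Delta_{h_n}X\|_{L^1(\omega)}\ge c\,w_n^{3/2}\ep_n^{\beta/2}\ge c\,\ep_n^{\beta/2+3/(2n)},
\]
which is not $O(\ep_n^\gamma)$ for any $\gamma>\beta/2$.

3. Take $w_n=2^{-n-2}4^{-n^2}$, $\mu_n=w_n/M$ and $\ep_n=2^{-n^2}\mu_n$. By \eqref{vn}, $\|v^n\|_{C^1}+\|D^2v^n\|_{L^1}\le C2^{-n}$. By \eqref{low}, for $r>2$,
\[
|h_n|^{-1}\|\Delta_{h_n}X\|_{L^r(\omega)}\ge c\,2^{-n/r}\,2^{n^2(1-2/r)}\to\infty .\qedhere
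\]
\end{proof}

The first example satisfies every hypothesis of Theorems \ref{thS} and \ref{thBV} except the one on $\dv v_k$. That hypothesis therefore cannot be replaced by any concave modulus of continuity weaker than Lipschitz. The second example shows that the order $\beta/2$ in Theorem \ref{thF} is optimal. The third shows that the exponent $2$ in Theorem \ref{thBV} is optimal.

The derivative required of $f$ cannot be dropped either, even for the straight grid $v=e_1$. With the parameters of the first example, put
\[
\vr=\phi(x_1)+\sum_n\mu_n\chi_n(x)\cos\Phi_n(x),\qquad u=\int_{-2}^{x_1}(1+\vr^{q-1})\,dt,\qquad f=-\partial_1\vr .
\]
The computation \eqref{Uz} gives $|\partial_2u|\le1$, so $\vr e_1$ is the optimal flow. As in Step 3, it is not in $BV_\loc$. Yet the $n$-th term of $f$ is $O(\varpi(\ep_n))$ and its gradient is $O(\varpi(\ep_n)/\ep_n)$, so $f$ has modulus of continuity $C\varpi$. This is in contrast with the $p$-Laplacian, for which $f\in L^2_\loc$ already gives a flux in $W^{1,2}_\loc$ \cite{CM}.

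All our positive results are interior ones. We do not know whether they hold up to the boundary.

\end{document}
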